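# A FEASIBLE VARIABLE METRIC ALGORITHM WITH NEARLY OPTIMAL ORDER OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract :**

We present a two-stage feasible direction algorithm for smooth, possibly nonconvex, problems with inequality constraints. It uses only first derivatives and linear systems. Its matrices are given by the BFGS formula, with a new secant vector which keeps them positive definite. Near the solution, the formula is applied essentially at every second iteration.

If the constraints are regular on a compact level set, all accumulation points are Kuhn-Tucker points. If one of them satisfies the second order sufficiency condition and the second derivatives are Lipschitz, the iterates converge Q-superlinearly, ultimately with one evaluation per iteration. Strict complementarity is not required, and nothing is assumed about the matrices.

The R-order is then greater than one, with a lower bound which depends only on the number $q$ of degrees of freedom at the solution. For large $q$ this bound is $1+(\frac12-o(1))\log q/q$. We prove that no deterministic first order method can guarantee more than $1+(1+o(1))\log q/q$.

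**Résumé :**

On étudie un algorithme de directions réalisables utilisant la formule BFGS avec un nouveau vecteur sécant. Pour des contraintes régulières et des dérivées secondes lipschitziennes, la condition suffisante du second ordre entraîne une convergence Q-superlinéaire, de R-ordre supérieur à un. Dans le pire des cas, le nombre asymptotique d'évaluations est optimal à un facteur borné près, parmi les méthodes déterministes du premier ordre.

## 1. INTRODUCTION AND PRELIMINARIES

In ref. [10], Herskovits included variable metric techniques in a feasible direction algorithm for the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m, \tag{1.1}$$

where $x\in R^n$. His aim was a globally and Q-superlinearly convergent method with feasible iterates, no quadratic subproblems, no active set, and symmetric positive definite matrices. The main obstacle is that the Hessian of the Lagrangian

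$$L(\lambda,x)=f(x)+\lambda^Tg(x)$$

need not be positive definite outside the subspace tangent to the active constraints.

This obstacle has been treated in several ways. Powell [16] damps the BFGS formula and proves an R-superlinear rate, assuming in particular that the iterates converge. Byrd, Tapia and Zhang [5] use an augmented Lagrangian and obtain a Q-superlinear rate when the penalty parameter is large enough.

Approximating the Hessian only on the tangent subspace gives in general a two-step rate, as Byrd [3] and Yuan [21] showed. Theorem 5.1 of [10] asserts a one-step rate under such a condition, and an example in section 4 shows that it does not hold as stated. The one-sided updates of Nocedal and Overton [13] and of Wagner and Todd [20] recover the one-step rate locally, without maintaining a positive definite matrix on the whole space. In the feasible methods [1, 14], the bounds on the matrices and their asymptotic accuracy are hypotheses.

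These results do not give an order of convergence greater than one. Neither do the explicit superlinear bounds for BFGS, without constraints [17] or with linear equality constraints [11]. In the unconstrained case such orders are known with exact line searches [18], for Broyden's nonsymmetric method [8], and for a BFGS method which selects its curvature pairs [22]. Finite difference Newton methods which reuse their matrix [2, 19] reach the order $1+(1-o(1))\log n/n$ per evaluation, but most of their evaluations are made at auxiliary points.

In this work we give an algorithm with the properties sought in [10], and prove that its R-order is at least

$$\tau_q=\max_{r=1,2,\dots}\ (r+1)^{1/(2q+6r)}, \tag{1.2}$$

where $q$ is the number of variables minus the number of active constraints. We also prove that for $q\ge2$ no deterministic first order method can guarantee an order above $q^{1/(q-1)}$. The asymptotic number of evaluations is thus optimal in the worst case, within a factor which tends to 2 as $q$ grows. To our knowledge, such a result is new for variable metric methods with unit steps even when there are no constraints.

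Two ideas are used. As in [10], we regard the matrix as an approximation of the Jacobian of the optimality residual. We multiply the normal part of the corresponding secant vector by an explicit scalar. The BFGS formula then becomes an exact projection onto the one-sided secant equation of [13, 20], for the measure used by Byrd and Nocedal [4] and Fletcher [7]. This gives the Q-superlinear rate.

The second idea is to omit every other update. Omitted updates were studied with exact line searches in [12]. With unit steps, we find that they raise the order from one to (1.2).

In section 2 we state the algorithm, and in section 3 we prove its global convergence. Section 4 contains the algebraic properties of the update, and section 5 the rates of convergence. In section 6 we give the bound valid for all first order methods. All our rates are asymptotic, and we report no numerical tests.

### NOTATIONS

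We write $|\cdot|$ for the Euclidean norm and its operator norm, $|v|_B=(v^TBv)^{1/2}$, and $\mathbf 1=(1,\dots,1)^T$. Minima and maxima of vectors are taken by components. The feasible region is $\Omega$, and

$$A(x)=[\nabla g_1(x),\dots,\nabla g_m(x)],\qquad G(x)=\operatorname{diag}g(x).$$

The letter $C$ denotes positive constants which do not depend on the iteration.

### DEFINITIONS

**Definition 1.1 :** A point $x\in\Omega$ is a "Kuhn-Tucker point" if $\nabla f+A\lambda=0$ and $\min(\lambda,-g)=0$ for some $\lambda$. It is "regular" if the gradients of its active constraints are linearly independent.

**Definition 1.2 :** A sequence $x^k\to x^*$ converges "Q-superlinearly" if $|x^{k+1}-x^*|/|x^k-x^*|\to0$. Its "R-order" is

$$\liminf_{k\to\infty}\ \big(-\log|x^k-x^*|\big)^{1/k}.$$

With R-order at least $\tau>1$, the accuracy $\xi$ is reached in at most $(1+o(1))\log\log(1/\xi)/\log\tau$ iterations as $\xi\to0$.

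## 2. STATEMENT OF THE ALGORITHM

We suppose that

i) We know a point $x^0$ with $g(x^0)<0$ and a number $a>f(x^0)$ such that $\Omega_a=\{x\in\Omega;\ f(x)\le a\}$ is compact.

ii) $f$ and $g_i$ have locally Lipschitz second derivatives in $R^n$.

iii) All the points of $\Omega_a$ are regular.

For the rate of convergence at a Kuhn-Tucker point $x^*$, with multiplier $\lambda^*$ and active set $I^*$, we shall add the usual sufficiency condition.

iv) The matrix $H=\nabla^2_{xx}L(\lambda^*,x^*)$ verifies $v^THv>0$ for every $v\ne0$ such that

$$\nabla g_i(x^*)^Tv\le0\quad\text{and}\quad\lambda_i^*\nabla g_i(x^*)^Tv=0,\qquad i\in I^*.$$

By iii), $W=A^TA-G$ is positive definite on $\Omega_a$. We define

$$\lambda=-W^{-1}A^T\nabla f,\qquad\delta=\nabla f+A\lambda,\qquad\varepsilon=|\delta|+|\min(\lambda,-g)|. \tag{2.1}$$

Here $\lambda$ and $\delta$ are the multiplier and residual functions of [10], for unit metric and unit weights. With $\lambda^-=\max(-\lambda,0)$, we also define a reserve direction $p$ by

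$$\zeta=|\delta|^2-\lambda^TG\lambda+|\lambda^-|^2,\qquad p=-\delta-AW^{-1}\Big(\lambda^-+\frac{\zeta}{2+2\sum_i|\lambda_i|}\,\mathbf 1\Big). \tag{2.2}$$

At a Kuhn-Tucker point, $\lambda$ is the Lagrange multiplier. Hence $\varepsilon$ and $\zeta$ vanish exactly at the Kuhn-Tucker points, and $p$ vanishes there too.

### The algorithm

**Step 0.** Choose $c\in(0,1)$, $\Gamma\ge2n$ and any symmetric positive definite matrix $B$. Set $x=x^0$, $\eta=(a-f(x^0))/2$ and $k=0$.

**Step 1.** Compute (2.1). If $\varepsilon=0$, stop. Set $\ell=\log(3+1/\varepsilon)$. If $\operatorname{tr}B+\operatorname{tr}B^{-1}>\Gamma\ell$, reset $B=I$. The iteration is called "close" if $\varepsilon\le\eta$.

**Step 2.** With $D=G^4/\varepsilon^2$, solve successively

$$Bd_0+A\lambda_0=-\nabla f,\qquad A^Td_0-D\lambda_0=-g, \tag{2.3}$$

$$Bd+A\lambda_1=-\nabla f,\qquad A^Td-D\lambda_1=-g-\ell|d_0|^2\mathbf 1. \tag{2.4}$$

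**Step 3.** Let $z=x+td$, where $t$ is the first of $1,\frac12,\frac14,\dots$ such that $g(z)<0$. Set $\bar x=z$ if $f(z)\le f(x)-c\varepsilon^2$, or if the iteration is close and $f(z)\le f(x)+\varepsilon$.

Otherwise set $\bar x=x+t'p$, where $t'$ is the first of $1,\frac12,\frac14,\dots$ such that

$$g(x+t'p)<0\quad\text{and}\quad f(x+t'p)\le f(x)-t'\zeta/4. \tag{2.5}$$

**Step 4.** Set $s=z-x$, $\gamma=\nabla_xL(\lambda,z)-\nabla_xL(\lambda,x)$, and

$$Q=B^{-1}-B^{-1}A(A^TB^{-1}A+D)^{-1}A^TB^{-1},\qquad u=Q\gamma,\qquad w=s-QBs,$$

$$\alpha=s^TBu,\qquad\nu=s^TBw,\qquad\beta=\tfrac12\Big(\nu+\sqrt{\nu^2+4\alpha^2+4\nu|u|_B^2}\Big). \tag{2.6}$$

If $s\neq0$, let $\theta=|u+w-s|_B/|s|_B$. Keep the matrix, $\bar B=B$, in each of the following cases:

- a) $\beta+\alpha=0$;
- b) the iteration is not close and $\theta\le c\,\varepsilon^{1/3}$;
- c) the iteration is close, $\theta\le(k+1)^{-1/2}$, and the matrix was updated at the previous iteration.

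Otherwise update it by

$$\omega=\frac{\beta+|u|_B^2}{\beta+\alpha},\qquad y=B(u+\omega w),\qquad\bar B=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}. \tag{2.7}$$

**Step 5.** If the iteration is close, halve $\eta$. Replace $x,B,k$ by $\bar x,\bar B,k+1$ and go to step 1.

The two stages of step 2 follow [10]. The weights $D$ are a smooth form of the identification rule of Facchinei, Fischer and Kanzow [6]. Negative multipliers enter (2.2) in the spirit of [1, 14]. The test for close iterations, which allows small increases of $f$, is of the kind introduced in [9]. The objective and the gradients are evaluated only at strictly feasible points.

**Lemma 2.1.** Whenever (2.7) is applied, $s^Ty=\beta>0$. Hence all the matrices are positive definite.

**Proof :** Since $B^{-1}-Q$ is positive semidefinite, $\nu\ge0$. Thus $\beta\ge\nu/2+|\alpha|$, and outside case a) both $\beta+\alpha$ and $\beta$ are positive. By (2.6),

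$$(\beta-\alpha)(\beta+\alpha)=\nu(\beta+|u|_B^2),$$

that is,

$$\omega\nu=\beta-\alpha. \tag{2.8}$$

Therefore $s^Ty=\alpha+\omega\nu=\beta$. □

With $h=u+\omega w$, the standard formulas for the inverse and the determinant of a BFGS update read

$$\bar B^{-1}=B^{-1}+vs^T+sv^T,\qquad v=\frac1\beta\Big[\frac{\beta+|h|_B^2}{2\beta}\,s-h\Big],\qquad\det\bar B=\frac{\beta\det B}{|s|_B^2}. \tag{2.9}$$

## 3. GLOBAL CONVERGENCE THEOREM

**Lemma 3.1.** If $\hat x\in\Omega_a$ is not a Kuhn-Tucker point, there is $\hat t>0$ such that (2.5) holds for all $t'\in(0,\hat t\,]$ and all strictly feasible $x$ near $\hat x$.

**Proof :** Write $p=-\delta-AW^{-1}b$. From (2.1) we have $A^T\delta=G\lambda$, and then

$$\nabla f^Tp=-|\delta|^2+\lambda^TG\lambda+\lambda^Tb\le-\zeta/2,$$

$$A^Tp=-b-G(\lambda+W^{-1}b).$$

At $\hat x$ we have $\zeta>0$ and $b>0$. Hence $\nabla g_i^Tp<0$ for the constraints active at $\hat x$. By continuity, these constraints decrease along short segments $x+t'p(x)$ with $x$ near $\hat x$, and the other constraints stay negative. The derivative of $f$ along the same segments is at most $-\zeta(x)/4$. □

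**Theorem 3.1.** Under i)–iii), the algorithm is well defined, and its iterates are strictly feasible points of $\Omega_a$. Either it stops at a Kuhn-Tucker point, or all its accumulation points are Kuhn-Tucker points.

**Proof :** The function $f$ can increase only at close iterations, and then by at most $\eta$. The values of $\eta$ at these iterations add up to at most $a-f(x^0)$. Thus the iterates stay in $\Omega_a$. The systems (2.3) and (2.4) are nonsingular because $B$ and $D$ are positive definite, and the searches of step 3 are finite by strict feasibility and lemma 3.1.

If the sequence is infinite, $f(x^k)$ converges, since it is bounded and its increases are summable. Suppose that a subsequence tends to a point $\hat x$ with $\varepsilon(\hat x)>0$. Only finitely many of its iterations are close, because each of them halves $\eta$. By step 3 and lemma 3.1, all its sufficiently late iterations decrease $f$ by a fixed amount. This is a contradiction. □

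## 4. SOME RESULTS CONCERNING THE UPDATING RULE

Let $x^*$ be a regular Kuhn-Tucker point verifying iv). Call $A_*$ the matrix of the gradients of all its active constraints, and set

$$T=\ker A_*^T,\qquad q=\dim T.$$

By iv), $H$ is positive definite on $T$. We choose a matrix $Z$ whose columns are a basis of $T$, with $Z^THZ=I$. For $B$ symmetric and positive definite we define

$$Q_B=Z(Z^TBZ)^{-1}Z^T=B^{-1}-B^{-1}A_*(A_*^TB^{-1}A_*)^{-1}A_*^TB^{-1}, \tag{4.1}$$

$$M_B=Q_B(B-H),\qquad X_B=I-(Z^TBZ)^{-1}.$$

Then $Q_BB$ is the $B$-orthogonal projection on $T$, the $q\times q$ matrix $X_B$ is symmetric, and

$$M_BZ=ZX_B. \tag{4.2}$$

We shall see that, to first order, one iteration changes the error $e$ into $M_Be$. The Jacobian of the residual $-Bd_0$ is therefore

$$J=BQ_BH+B(I-Q_BB).$$

It is not sufficient that $Z^TBZ=Z^THZ$. Take

$$f=\tfrac12(x_1+x_2)^2+x_2,\qquad g=-x_2,\qquad B=I.$$

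Then $x^*=0$, $\lambda^*=1$, and the two-sided condition of [10, theorem 5.1] holds exactly. However, the unit step from $(0,\xi)$ leads to $(-\xi,O(\xi^2))$. The update must also learn the coupling between the normal and tangent directions.

In this section we study (2.6)–(2.7) with the limiting data $Q=Q_B$ and $\gamma=Hs$, where $s\ne0$. We call the result $\bar B=U(B,s)$, and write $\theta_*$ for the corresponding $\theta$. Now $u$ and $s-w$ belong to $T$, the vector $w$ is $B$-orthogonal to $T$, and $\nu=|w|_B^2$. The choice $\omega=1$ would give $y=Js$.

**Lemma 4.1.** There is $c_1>0$, independent of $B$, such that for $|s|=1$ the numbers $\beta$, $\beta+\alpha$ and the square root in (2.6) are at least $c_1/(1+|B^{-1}|)$. Moreover, the vector $v$ of (2.9) belongs to $T$, and

$$Z^T\bar Bs=Z^THs,\quad\text{that is,}\quad M_{\bar B}\,s=0. \tag{4.3}$$

**Proof :** We have $\alpha=(s-w)^THs$ with $s-w\in T$. Hence there is $c_0>0$ such that $|w|\le c_0$ implies $\alpha\ge c_0$. Otherwise $\nu\ge c_0^2/|B^{-1}|$. Each of the three numbers is at least $\frac12\max(\alpha,\nu)$, which proves the first assertion.

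By (2.7) and (2.8),

$$\beta+|h|_B^2=\beta+|u|_B^2+\omega^2\nu=\omega(\beta+\alpha)+\omega(\beta-\alpha)=2\omega\beta.$$

It follows that $\beta v=\omega(s-w)-u\in T$. Finally, $Z^T\bar Bs=Z^Ty=Z^TBu=Z^THs$. □

For positive definite matrices, let

$$\psi(Y,B)=\operatorname{tr}(YB^{-1})-\log\det(YB^{-1})-n.$$

Since $H$ is positive definite on $T$, we can fix $\mu$ such that $B_*=H+\mu A_*A_*^T$ is positive definite. The function $\Psi(B)=\psi(B_*,B)$ is nonnegative, and $B$ and $B^{-1}$ are bounded on its level sets. The number $\mu$ is used only in the proofs.

**Lemma 4.2.** $\quad\Psi(\bar B)=\Psi(B)-\psi(\bar B,B)\le\Psi(B)-\frac14\min(\theta_*,1)^2.$

**Proof :** A direct expansion and (2.9) give

$$\Psi(B)-\Psi(\bar B)-\psi(\bar B,B)=\operatorname{tr}\big[(B_*-\bar B)(B^{-1}-\bar B^{-1})\big]=-2v^T(B_*-\bar B)s.$$

This vanishes by lemma 4.1, because $Z^TB_*=Z^TH$. Next,

$$(B^{-1}\bar B-I)s=(u+w-s)+(\omega-1)w,$$

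and the two terms are $B$-orthogonal. Since $B^{-1}\bar B$ is self-adjoint for the $B$-inner product, it has an eigenvalue $\xi>0$ with $|\xi-1|\ge\theta_*$. Then

$$\psi(\bar B,B)\ge\xi-1-\log\xi\ge\tfrac14\min(\theta_*,1)^2.\qquad\square$$

**Lemma 4.3.** Define $\hat s\in R^q$ by $Z\hat s=s-w-\frac12\nu v$. The quadratic forms of $X_B$ and $X_{\bar B}$ coincide on the vectors orthogonal to $\hat s$. If $B$ stays in a compact set of positive definite matrices, then

$$|Z\hat s-s|+|X_{\bar B}\hat s|\le C|A_*^Ts|. \tag{4.4}$$

**Proof :** Since $A_*^Tv=0$, the update does not change $S=A_*^TB^{-1}A_*$, and $\bar B^{-1}A_*=B^{-1}A_*+vs^TA_*$. Also

$$w=B^{-1}A_*S^{-1}A_*^Ts,\qquad\nu=s^TA_*S^{-1}A_*^Ts.$$

Substitution in (4.1) gives

$$Q_{\bar B}-Q_B=v(s-w)^T+(s-w)v^T-\nu vv^T=v(Z\hat s)^T+(Z\hat s)v^T.$$

Writing $v=Z\hat v$, we obtain $X_{\bar B}=X_B-\hat v\hat s^T-\hat s\hat v^T$, and the first assertion follows.

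On a compact set of matrices, $|w|\le C|A_*^Ts|$, $\nu\le C|s||w|$ and, by lemma 4.1, $|v|\le C/|s|$. This bounds $Z\hat s-s$. By (4.2) and (4.3), $ZX_{\bar B}\hat s=M_{\bar B}(Z\hat s-s)$, which completes (4.4). □

The order of convergence will be obtained from a second measure. For $\sigma>0$ and a real symmetric $q\times q$ matrix $X$, let

$$\Phi(X)=|\det(X-\mathrm i\sigma I)|,\qquad\mathrm i^2=-1.$$

We have $\Phi(X)\ge\sigma^q$, and

$$|(X-\mathrm i\sigma I)^{-1}|\le1/\sigma,\qquad|(X-\mathrm i\sigma I)^{-1}X|\le1. \tag{4.5}$$

In particular, a change of $X$ of norm at most $C\sigma$ multiplies $\Phi$ by at most $(1+C)^q$.

**Lemma 4.4.** If the quadratic forms of the symmetric matrices $X$ and $\bar X$ coincide on the orthogonal complement of a unit vector $b$, then

$$\Phi(\bar X)\le\Phi(X)\;|(X-\mathrm i\sigma I)^{-1}b|\;\Big(\sigma+\frac{|\bar Xb|^2}{\sigma}\Big).$$

**Proof :** By Cramer's rule in an orthonormal basis starting with $b$, the number

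$$b^T(X-\mathrm i\sigma I)^{-1}b\,\det(X-\mathrm i\sigma I)$$

is the principal minor associated with the orthogonal complement of $b$. It is therefore the same for $X$ and $\bar X$. Taking the imaginary part and using the Cauchy-Schwarz inequality, we get

$$|b^T(\bar X-\mathrm i\sigma I)^{-1}b|\ge\sigma\,b^T(\bar X^2+\sigma^2I)^{-1}b\ge\frac{\sigma}{|\bar Xb|^2+\sigma^2},$$

and the result follows. □

## 5. SUPERLINEAR CONVERGENCE AND ORDER

We suppose that i)–iii) hold, that the algorithm does not stop, and that one of its accumulation points $x^*$ verifies iv). We write $e=x-x^*$.

The first lemma is a classical error bound.

**Lemma 5.1.** Near $x^*$ we have $|e|/C\le\varepsilon(x)\le C|e|$.

**Proof :** The functions in (2.1) are Lipschitz near $x^*$, which gives the upper bound. If the lower bound fails, there is a sequence $x\to x^*$ along which

$$\varepsilon/|e|\to0,\qquad e/|e|\to v,\qquad(\lambda-\lambda^*)/|e|\to\lambda'.$$

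In the limit $Hv+A(x^*)\lambda'=0$. Also $\lambda'_i=0$ for $i\notin I^*$, $\nabla g_i^Tv=0$ when $\lambda_i^*>0$, and $\min(\lambda_i',-\nabla g_i^Tv)=0$ for the remaining $i$. Thus $v$ is one of the directions in iv), and $v^THv=0$, a contradiction. □

We write $O^*(\xi)$ for a quantity bounded by $C\ell^C\xi$, uniformly for $x$ near $x^*$ and for all the matrices allowed by step 1. Note that $\ell=O(\log(1/|e|))$.

**Lemma 5.2.** For $x$ near $x^*$, case a) of step 4 does not occur, the components of $\lambda_1$ with index in $I^*$ are bounded, and

$$e+d_0=M_Be+O^*(|e|^2),\qquad e+d=M_Be+O^*(|e|^2). \tag{5.1}$$

Moreover $\theta=\theta_*+O^*(|e|)$, and the matrix (2.7) verifies

$$\bar B=U(B,s)+O^*(|e|),\qquad\Psi(\bar B)\le\Psi(B)-\tfrac14\min(\theta,1)^2+O^*(|e|). \tag{5.2}$$

If $B$ and $B^{-1}$ are bounded, then

$$|e+d|\le C\theta|e|+O^*(|e|^2). \tag{5.3}$$

**Proof :** By lemma 5.1, $D_{ii}=O(|e|^2)$ for $i\in I^*$, and $1/D_{ii}=O(|e|^2)$ for $i\notin I^*$. Eliminate the inactive multipliers from (2.3), and take as unknowns $d_0$ and the active components of $\lambda_0-\lambda^*$. The matrix and the right hand side become

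$$\begin{pmatrix}B&A_*\\A_*^T&0\end{pmatrix}+O(|e|),\qquad-\begin{pmatrix}He\\A_*^Te\end{pmatrix}+O(|e|^2).$$

The inverse of the leading matrix is $O^*(1)$, and its upper left block is $Q_B$. The corresponding block for the full matrix is $Q$. The leading system has the solution $d_*=M_Be-e$. In (2.4) the right hand side changes by $O^*(|e|^2)$. This proves (5.1), the bound on $\lambda_1$, and $Q=Q_B+O^*(|e|)$.

Since $e+d_*\in T$ and $Z^T(Bd_*+He)=0$, we have

$$e+d_*=ZZ^T(H-B)d_*. \tag{5.4}$$

Hence $|e|=O^*(|d_*|)$, so that $d\ne0$ and $s\ne0$. By ii), $\gamma=Hs+O^*(|e|)\,|s|$.

Step 4 is unchanged when $s$ and $\gamma$ are divided by $|s|$. After this division, all the quantities in (2.6), (2.7) and (2.9), other than the determinants, are $O^*(1)$ for the limiting data. By lemma 4.1, so are the reciprocals of the divisors and of the square root. A change of $Q$ and $\gamma$ of size $O^*(|e|)$ therefore changes $\beta+\alpha$, $\theta$, $\bar B$, $\bar B^{-1}$ and $\log\det\bar B$ by $O^*(|e|)$. This excludes case a), and lemma 4.2 gives (5.2).

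Finally, $s$ is a positive multiple of $d$. For bounded $B$ and $B^{-1}$ we thus have $|Z^T(H-B)d|\le C\theta_*|d|$ and $|d|\le C|e|$. Then (5.3) follows from (5.1) and (5.4). □

**Lemma 5.3.** The whole sequence converges to $x^*$. The matrices $B^k$ and their inverses are bounded, and there are finitely many resets. Moreover $\theta_k\to0$, and the sum of $\theta_k^2$ over the iterations with an update is finite.

**Proof :** By lemma 5.1, some closed ball centred at $x^*$ contains no other Kuhn-Tucker point. Both $d$ and $p$ tend to zero as $x\to x^*$, so a step starting in a sufficiently small concentric ball ends in the first one. If the sequence left the small ball infinitely often, it would have an accumulation point in the annulus between them, contrary to theorem 3.1. Thus $x^k\to x^*$.

Consider an update at a late iteration. If the iteration is not close, then $\theta>c\,\varepsilon^{1/3}$, and the last term of (5.2) is at most $\frac18\min(\theta,1)^2$. If it is close, this term is at most $\sqrt\varepsilon\le\sqrt\eta$, and these numbers have a finite sum. A reset gives $\Psi$ the value $\Psi(I)$. Hence $\Psi(B^k)$ is bounded, and since $\ell\to\infty$ the resets cease.

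Summation of (5.2) now gives the last assertion. At the late iterations without an update, $\theta_k\le\max(c\,\varepsilon_k^{1/3},(k+1)^{-1/2})$. Thus $\theta_k\to0$. □

**Theorem 5.1.** Suppose that i)–iii) hold, that the algorithm does not stop, and that an accumulation point $x^*$ verifies iv). Then $x^k\to x^*$ Q-superlinearly. For all large $k$ the iteration is close and $x^{k+1}=x^k+d^k$, so that the functions and their gradients are evaluated once per iteration.

**Proof :** By (5.1), (5.3) and lemma 5.3, both $e+d$ and $e+d_0$ are $o(|e|)$. For $i\in I^*$, equation (2.4) gives

$$g_i(x+d)=D_{ii}(\lambda_1)_i-\ell|d_0|^2+O(|d|^2)\le(C-\ell/2)|e|^2<0.$$

The other constraints are negative near $x^*$. Hence $z=x+d$ for large $k$. Furthermore,

$$f(z)\le f(x^*)+o(|e|),\qquad f(x)\ge L(\lambda^*,x)\ge f(x^*)-C|e|^2.$$

By lemma 5.1, for large $k$ we have $f(z)\le f(x)+\varepsilon(x)$ and $\varepsilon(z)\le\varepsilon(x)/2$. Thus a late close iteration accepts $z$ and is followed by another close iteration. There are arbitrarily late close iterations, since otherwise $\eta$ would become constant while $\varepsilon_k\to0$. □

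We now study the order. Fix $\kappa\in(0,1)$, take $k$ large, and set $\sigma=|e^k|^\kappa$ in the definition of $\Phi$. Write $M_j$ and $X_j$ for the matrices associated with $B^j$. For all $j\ge k$ we have $|e^{j+1}|\le|e^j|/2$ and

$$e^{j+1}=M_je^j+O(\sigma|e^j|). \tag{5.5}$$

When the matrix is updated, we also have

$$B^{j+1}=U(B^j,s^j)+O(\sigma). \tag{5.6}$$

The next lemma explains the omitted updates. An update which follows an omission decreases $\Phi$ sharply, unless the error itself has decreased sharply.

**Lemma 5.4.** Let $q\ge1$ and $j\ge k+2$. Suppose that the matrix is kept at iteration $j-1$ and updated at iteration $j$. Then, with $\rho=|e^j|/|e^{j-2}|$,

$$\Phi(X_{j+1})\le C\,\sigma\rho^{-3}\,\Phi(X_j).$$

**Proof :** Put $X=X_{j-1}=X_j$ and $E=|e^{j-2}|$. Since $M_{j-2}$ takes its values in $T$, relation (5.5) gives $e^{j-1}=Zh+O(\sigma E)$ for some $h$ with $|h|\le CE$. Applying (5.5) and (4.2) twice, we get

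$$e^j=ZXh+O(\sigma E),\qquad s^j=e^{j+1}-e^j=ZX(X-I)h+O(\sigma E).$$

In particular $A_*^Ts^j=O(\sigma E)$. Let $\bar X$ be associated with $U(B^j,s^j)$. By lemma 4.3,

$$Z\hat s=s^j+O(\sigma E),\qquad\hat s=X(X-I)h+O(\sigma E),\qquad\bar X\hat s=O(\sigma E).$$

By (4.5), it follows that $|(X-\mathrm i\sigma I)^{-1}\hat s|\le CE$.

Let $b=\hat s/|\hat s|$, or any unit vector if $\hat s=0$. We claim that

$$|(X-\mathrm i\sigma I)^{-1}b|\le C/\rho,\qquad|\bar Xb|\le C\sigma/\rho. \tag{5.7}$$

We have $|s^j|\ge\rho E/2$. If $\rho\ge K\sigma$ for a sufficiently large constant $K$, then $|\hat s|\ge\rho E/C$, which gives (5.7). If $\rho<K\sigma$, then (5.7) holds for every unit vector, by (4.5) and the boundedness of $\bar X$.

Since $\rho\le1$, lemmas 4.3 and 4.4 give $\Phi(\bar X)\le C\sigma\rho^{-3}\Phi(X)$. By (5.6), $X_{j+1}=\bar X+O(\sigma)$, which costs only a constant factor. □

**Theorem 5.2.** Under the hypotheses of theorem 5.1, let $q=n-\operatorname{Card}I^*$. The R-order of $\{x^k\}$ is at least the number $\tau_q$ of (1.2). If $q=0$, it is at least 2.

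**Proof :** If $q=0$, then $M_B=0$ and (5.1) gives the result. Suppose $q\ge1$, fix an integer $r\ge1$, and put $P=q+3r$.

Call the iterations $k+1,\dots,k+2P$ a "cycle" if the matrix is kept at $k+1,k+3,\dots$ and updated at $k+2,k+4,\dots$. In a late cycle, lemma 5.4 applies $P$ times with the same $\sigma$. The ratios $\rho$ telescope and $\Phi(X_{k+2})\le C$, so that

$$\sigma^q\le\Phi(X_{k+2P+1})\le C\sigma^P\Big(\frac{|e^k|}{|e^{k+2P}|}\Big)^3,$$

where $C$ now depends on $P$. In consequence,

$$|e^{k+2P}|\le C|e^k|^{1+\kappa r}. \tag{5.8}$$

Call an iteration "forced" if $\theta_k>(k+1)^{-1/2}$. The matrix is updated at every late forced iteration. By lemma 5.3, the sum of $1/(k+1)$ over the forced iterations is finite. Hence only $o(N)$ of the first $N$ iterations are forced.

Along consecutive late iterations which are not forced, rule c) makes omissions and updates alternate. The first $N$ iterations therefore contain $N/(2P)-o(N)$ disjoint cycles.

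Given $\kappa'<\kappa$, each late cycle multiplies $-\log|e^k|$ by at least $1+\kappa'r$, by (5.8). This quantity also increases between cycles. The R-order is thus at least $(1+\kappa'r)^{1/(2P)}$. Letting $\kappa'$ and $\kappa$ tend to 1 proves the theorem. □

The choices $r=q$ and $r=\lceil q/\log q\rceil$ give respectively

$$\tau_q\ge(q+1)^{1/(8q)},\qquad\log\tau_q\ge\big(\tfrac12-o(1)\big)\frac{\log q}{q}. \tag{5.9}$$

The update can also be used without the globalization. Consider the problem with equality constraints $g(x)=0$, and the following "local method". Solve (2.3) with $D=0$ and set $\bar x=z=x+d_0$. Then apply step 4 with $D=0$ and $\lambda=\lambda_0$, regarding every iteration as close.

This method has no parameters and is invariant under linear changes of the variables. Without constraints $y=\gamma$, and it is the ordinary BFGS method with unit steps and with the omissions of rule c).

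**Theorem 5.3.** Suppose that ii) holds, that $g(x^*)=0$ and $\nabla_xL(\lambda^*,x^*)=0$, that $A(x^*)$ has full column rank, and that $H$ is positive definite on $T$. For every symmetric positive definite $B^0$ there is a neighbourhood of $x^*$ from which the local method either reaches $x^*$, or converges to it Q-superlinearly with R-order at least $\tau_{n-m}$.

**Proof :** On the compact set $\{\Psi\le\Psi(B^0)+1\}$, the proof of lemma 5.2 applies with $O$ in place of $O^*$. Thus, for some $C\ge1$ and small $|e^k|$,

$$|e^{k+1}|\le C\big(\min(\theta_k,1)+|e^k|\big)|e^k|,$$

and each update changes $\Psi$ by at most $C|e^k|-\frac14\min(\theta_k,1)^2$.

Suppose that $e^0,\dots,e^k$ are small and $4C\sum_{j\le k}|e^j|\le1$. Then the matrices stay in the above set. Among these iterations, the number with $C\min(\theta_j,1)>\frac14$ is at most

$$K=64C^2(\Psi(B^0)+1)+16C^2,$$

where the two terms count the updates and the omissions respectively. Each of them multiplies the error by at most $2C$, and every other iteration multiplies it by at most $\frac12$. Hence

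$$|e^{k+1}|\le(4C)^K2^{-k-1}|e^0|.$$

For small $|e^0|$ this closes the induction. Thus $\sum|e^k|<\infty$, the sum of $\theta_k^2$ over the updates is finite, and $\theta_k\to0$. The convergence is therefore Q-superlinear, and (5.5) and (5.6) hold. The proofs of lemma 5.4 and theorem 5.2 apply without change. □

## 6. A BOUND FOR ALL FIRST ORDER METHODS, AND AN EXAMPLE

A "deterministic first order method" chooses $x^{k+1}$ as any function of $x^0,\dots,x^k$ and of the values and gradients of $f$ and $g$ at these points. Every evaluation point counts as an iterate, and feasibility is not required. The proof below uses the classical technique of modifying a function without changing the data already seen.

**Theorem 6.1.** Let $2\le q\le n$, and let $\bar\tau_q>1$ be the root of $\tau^q=\tau^{q-1}+1$. For every deterministic first order method there are a problem and a starting point verifying i)–iv), with a unique Kuhn-Tucker point $x^*$ having $q$ degrees of freedom, such that

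$$|x^k-x^*|\ge\exp(-C\,\bar\tau_q^{\,k})\qquad\text{for all }k.$$

**Proof :** It suffices to construct a strongly convex function on $R^q$ with bounded third derivatives. For $n>q$ we then add $x_{q+1}+\dots+x_n$ to it and impose $x_i\ge0$ for $i>q$.

Fix a smooth function $\chi$, equal to 1 near the origin and supported in the open unit ball. For a small $c_2\le1/8$, set

$$r_j=1\quad(j\le0),\qquad r_{k+1}=c_2\,2^{-k}r_k\,r_{k-q+1}.$$

Let $\Lambda_k$ be the affine hull of the points $x^j$ with $\max(0,k-q+2)\le j\le k$. We construct functions $f_k$, with Hessians within $1/4$ of $I$ and with minimizers $z_k$, such that the method applied to $f_k$ starts with $x^0,\dots,x^k$, and

$$\operatorname{dist}(z_k,\Lambda_k)\ge r_k,\qquad|z_{k+1}-z_k|\le3r_{k+1}. \tag{6.1}$$

These inequalities imply $|z_k-x^j|\ge r_j/2$ for $j\le k$. We begin with $f_0=\frac12|x-z_0|^2$, where $|z_0-x^0|=1$.

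Given $f_k$, let $x^{k+1}$ be the next point of the method. Some hyperplane $\Pi$ contains $\Lambda_k$ and $x^{k+1}$, because at most $q$ points are involved. It contains $\Lambda_{k+1}$. Choose its unit normal $v$ so that $v^T(z_k-x^{k+1})\ge0$.

Put $R=r_{k-q+1}/2$. The open ball of centre $z_k$ and radius $R$ contains no $x^j$ with $j\le k-q+1$. If $\operatorname{dist}(z_k,\Lambda_k)\ge R$, define

$$\varphi(x)=-2r_{k+1}\,v^T(x-z_k).$$

Otherwise, let $z'$ be the projection of $z_k$ on $\Lambda_k$. Both $z_k-z'$ and $v$ are orthogonal to the directions of $\Lambda_k$. A multiple of a reflection in their orthogonal complement gives a symmetric matrix $Y$ which vanishes on these directions and verifies

$$Y(z_k-z')=-2r_{k+1}v,\qquad|Y|\le2r_{k+1}/r_k.$$

In this case define $\varphi(x)=\frac12(x-z')^TY(x-z')$.

In both cases let

$$f_{k+1}(x)=f_k(x)+\varphi(x)\,\chi\big((x-z_k)/R\big).$$

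The added term and its gradient vanish at $x^0,\dots,x^k$, so the method still produces $x^0,\dots,x^{k+1}$. Since $r_k\le2R\le1$, the derivatives of order $j\le3$ of this term are bounded by

$$C\,(r_{k+1}/r_k)\,R^{2-j}\le Cc_2\,2^{-k}.$$

For $c_2$ small, all the Hessians therefore stay within $1/4$ of $I$.

We have $\nabla f_{k+1}(z_k)=-2r_{k+1}v$. Hence $z_{k+1}-z_k=2r_{k+1}\hat H^{-1}v$, where $\hat H$ is a mean of Hessians of $f_{k+1}$. This vector has norm at most $3r_{k+1}$, and its component along $v$ is at least $r_{k+1}$. Thus $\operatorname{dist}(z_{k+1},\Pi)\ge r_{k+1}$, and (6.1) is maintained.

The functions $f_k$ converge, with their derivatives up to order three, to a strongly convex function on which the method produces the whole sequence $\{x^k\}$. Its minimizer is $x^*=\lim z_k$, and $|x^k-x^*|\ge r_k/2$. Finally, $E_k=-\log r_k$ verifies

$$E_{k+1}\le E_k+E_{k-q+1}+C(k+1).$$

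By induction, $E_k\le C\bar\tau_q^{\,k}\sum_{j=1}^kj\,\bar\tau_q^{-j}$, which proves the theorem. □

For $\tau=q^{1/(q-1)}$ we have $\tau^{q-1}(\tau-1)\ge q\log q/(q-1)\ge1$. Hence $\bar\tau_q\le q^{1/(q-1)}$.

Let us compare this with (5.9). As the accuracy $\xi$ tends to zero, the worst case number of evaluations, divided by $\log\log(1/\xi)$, is asymptotically

$$\text{at most }\ (2+o(1))\,\frac{q}{\log q}\ \text{ for our algorithm,}$$

$$\text{at least }\ \frac{q-1}{\log q}\ \text{ for every deterministic first order method,}$$

where $o(1)$ refers to $q\to\infty$. Neither bound involves $n$ or $m$.

We finally show that the omissions are necessary for theorem 5.2, using the two-variable quadratic studied by Powell [15]. Apply BFGS with unit steps to $\frac12|x|^2$ in $R^2$, updating at every iteration.

For $k\ge1$, the matrix $B^k$ has the eigenvalue 1 along $s^{k-1}$ and a second eigenvalue $\mu_k$. Let $t_k$ be the absolute value of the tangent of the angle between $s^{k-1}$ and $s^k$. Since $x^{k+1}$ is orthogonal to $s^{k-1}$, the determinant formula in (2.9) gives

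$$\mu_{k+1}-1=\frac{\mu_k-1}{1+\mu_kt_k^2},\qquad t_{k+1}=\frac1{\mu_{k+1}t_k},\qquad\frac{|x^{k+1}|}{|x^k|}=\frac{|\mu_k-1|\,t_k}{(1+\mu_k^2t_k^2)^{1/2}}.$$

Take $\mu_1>1$ and $0<t_1<\infty$. Then $\mu_k$ decreases and stays above 1. Since $t_{k+2}/t_k=\mu_{k+1}/\mu_{k+2}$, the numbers $t_k$ stay between two positive constants. Thus $\mu_k-1$ lies between two decreasing geometric sequences, and $-\log|x^k|$ grows like $k^2$.

The R-order is then exactly one. With the omissions of rule c), theorem 5.3 gives finite termination or an order greater than one on the same problem.
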